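# Accelerating Token Algorithms on Time-Varying Networks via Self-Repellent Holding Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider token algorithms, in which one walker carries the iterate of stochastic gradient descent (SGD) between agents, on networks whose links change over time. On a fixed graph, the self-repellent random walk (SRRW) is known to reduce the asymptotic variance of such algorithms. We show that it can fail when the network changes. For a periodic sequence of ergodic reversible chains with a common stationary law, strong enough repellence makes the iterates converge almost surely to a wrong point.

We then introduce the *ledger random walk*, which uses its history only to decide how long to stay at a node. Suppose that the local losses are smooth and strongly convex, that the number $N$ of nodes is known, and that the network is any sequence of connected graphs chosen independently of the walk. Unmodified SGD with exact local gradients then has mean square error $O(N^4/n^2)$ after $n$ steps. For standard step sizes and $n\ge N^2/2$, we prove a matching worst-case lower bound for every rule that contacts one neighbor per step without knowing its identity beforehand.

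For general chains with a common stationary law, given bounds $t_{\rm rel}$ and $t_{\rm com}$ on their relaxation and commute times, the rate is $t_{\rm rel}t_{\rm com}/n^2$ up to a factor $\log(e\,t_{\rm com}/t_{\rm rel})$. Up to that factor, it is worst-case optimal among rules that accept or decline the moves of the chain.

## 1 Introduction

A set $\mathcal N$ of $N\ge2$ agents wishes to minimize

$$f(\theta)=\sum_{i\in\mathcal N}\mu_iF(\theta,i),\qquad \theta\in\mathbb R^D,\tag{1}$$

where $\mu$ is a positive probability vector and only agent $i$ can evaluate $F(\cdot,i)$. In a token algorithm the iterate travels along the links of the network. The agent $X_n$ holding it at time $n$ applies the stochastic approximation (SA) step

$$\theta_n=\theta_{n-1}+\beta_nH(\theta_{n-1},X_n).\tag{2}$$

SGD is the case $H=-\nabla F$. When $\{X_n\}$ is a Markov chain and the losses are strongly convex, the mean square error (MSE) is typically of order $1/n$, with a constant governed by the mixing of the chain (Even, 2023). We leave (2) unchanged and ask how much can be gained by routing the token better, when the network may be different at every step.

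**Self-Repellence on a Fixed Graph.** The SRRW of Doshi et al. (2023) reweights a reversible base chain $P$ against frequently visited nodes:

$$\mathbb P(X_n=j\mid\text{past})\propto P(X_{n-1},j)\Big(\frac{x_{n-1}(j)}{\mu_j}\Big)^{-\alpha},\qquad x_n=x_{n-1}+\gamma_n(\delta_{X_n}-x_{n-1}).\tag{3}$$

Hu et al. (2024) used this walk to drive (2). Under a stability assumption, they proved a central limit theorem for $\beta_n^{-1/2}(\theta_n-\theta^*)$ whose covariance is $O(1/\alpha^2)$ when $\beta_n=o(\gamma_n)$. Hu et al. (2025) moved the feedback from the kernel to the target distribution.

For sampling from one fixed chain, the rate itself can be improved. Rotor walks have error $O(1/n)$ (Holroyd & Propp, 2010), and the true self-avoiding walk of Ding & Anantharam (2026) has error $O(\sqrt{\log n}/n)$. Without graph constraints, random reshuffling gives SGD an MSE of $\tilde O(N/n^2)$ (Mishchenko et al., 2020). These results all assume a fixed kernel or unrestricted access to the nodes.

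**Random Walks on Time-Varying Graphs.** A main reason to route a token randomly, instead of along a precomputed tour, is that links appear and disappear. Token methods for this setting go back at least to Ram et al. (2009). A simple random walk on changing connected graphs can need exponential time to reach a node (Avin et al., 2018). Lazy reversible chains with a common stationary law behave much better (Sauerwald & Zanetti, 2019; Shimizu & Shiraga, 2021). In particular, the lazy Metropolis walk mixes and hits every node in $O(N^2)$ steps.

Randomness is necessary here. If $N\ge3$ and the route is predictable, the network can always attach a chosen node to someone other than the holder, so that this node is never visited. The token must therefore stay unpredictable while cancelling the errors that its randomness creates.

*Can a token do both on an arbitrarily changing network, and what is the best error it can achieve?*

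**The Ledger Random Walk and Our Approach.** Let $P_t$ be the base kernel at time $t$. Fix an integer $T$ and divide time into epochs $I_k=\{(k-1)T+1,\dots,kT\}$, $k\ge0$. The token starts anywhere at time $-T$. Epoch $0$ is a warm-up, and the updates (2) begin at time $1$.

Write $[y]_T$ for the truncation of $y$ to $[-T,T]$. With $d^{-2}=d^{-1}=d^0=0\in\mathbb R^N$, the *ledger random walk* (LRW) is defined by

$$\text{Weights:}\qquad w^k_j=1-\frac{[d^{k-2}_j]_T}{2T}\in\big[\tfrac12,\tfrac32\big],\tag{4a}$$

$$\text{Moves:}\qquad X_t\sim K_t(X_{t-1},\cdot),\quad K_t=I+\operatorname{diag}\Big(\frac1{4w^k}\Big)(P_t-I),\quad t\in I_k,\tag{4b}$$

$$\text{Ledger:}\qquad d^k_j=d^{k-2}_j+\sum_{t\in I_k}\Big(\frac{\mathbb 1\{X_t=j\}}{\mu_j}-\frac1{w^k_{X_t}}\Big),\quad k\ge1.\tag{4c}$$

Node $i$ releases the token for one step of the base chain with probability $1/(4w^k_i)$, and otherwise keeps it. An over-visited node releases it sooner. The analysis rests on three features of this rule.

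- For fixed weights, all the kernels $K_t$ have the same stationary law, proportional to $\mu_iw_i$. The network cannot reverse the effect of the feedback.
- Even and odd epochs keep separate ledgers. A full epoch of mixing passes between the choice of the weights and their use.
- The clock $\sum_t1/w_{X_t}$ in (4c) turns the unknown normalizing constant of that stationary law into a gain common to all nodes. Each ledger entry is then stable on its own.

**Our Contributions.**

**1.** For time-varying chains with a common stationary law that connect the network over bounded windows, we bound the cumulative sampling error of the LRW uniformly in $n$ (Theorem 3.1). The epoch length must exceed a threshold set by the commute time. The chains need not be reversible, and the network may react to the token with delay $2T$.

**2.** For smooth, strongly convex local losses, we deduce a finite-time bound for SGD with no stability assumption (Theorem 3.2). With exact gradients it is $O(N^4/n^2)$ on every sequence of connected graphs fixed in advance (Corollary 3.3). We also treat nonconvex losses with bounded gradients, and general SA near a stable root (Theorem 3.4).

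**3.** For standard step sizes, we show that $N^4/n^2$ is optimal among rules that probe one unidentified link per step, even with unlimited memory (Theorem 3.5). Some restriction on information is necessary: a rule that sees the whole current graph achieves $O(N^3\log^3N/n^2)$ (Proposition 3.6).

**4.** We show that the SRRW can lose consistency on periodic networks when $\alpha$ is large enough (Theorem 4.1). This happens even for Metropolis chains on connected regular graphs, and even for lazy chains.

## 2 Preliminaries and Model Setup

### 2.1 Notation

For a function $v$ on $\mathcal N$ and a distribution $\nu$, write $\nu(v)=\sum_i\nu_iv_i$ and $\operatorname{osc}(v)=\max v-\min v$. The Dirichlet form of $P_t$ is

$$\mathcal E_t(v)=\tfrac12\sum_{i,j}\mu_iP_t(i,j)(v_i-v_j)^2.$$

The vector $\delta_i$ is the $i$-th standard basis vector. We measure sampling error by

$$\Delta_n=\sum_{t=1}^n(\delta_{X_t}-\mu),\qquad S_n(g)=\sum_{t=1}^ng(X_t),$$

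where $g$ is a vector-valued function with $\mu(g)=0$. The letters $C,c,C_0$ denote positive absolute constants, which we have not tried to optimize.

### 2.2 The LRW: Assumptions and Discussion

Let $\{\mathcal F_t\}$ be a filtration containing the history of the algorithm, with $\mathcal F_t=\mathcal F_{-T}$ for $t<-T$. Rule (4b) gives the law of $X_t$ conditional on $\mathcal F_{t-1}$.

**Assumptions:**

**(A1)** Every $P_t$ is a stochastic matrix with $\mu P_t=\mu$.

**(A2)** There are an integer $B\ge1$ and constants $1\le t_{\rm rel}\le t_{\rm com}$ such that, for the average $\bar{\mathcal E}$ of $\mathcal E_t$ over any $B$ consecutive times and for every real function $v$,

$$\operatorname{Var}_\mu(v)\le t_{\rm rel}\,\bar{\mathcal E}(v),\qquad\operatorname{osc}(v)^2\le t_{\rm com}\,\bar{\mathcal E}(v).$$

We put $\tau_r=B^2t_{\rm rel}$ and $\tau_c=B^2t_{\rm com}$.

**(A3)** $P_t$ is $\mathcal F_{t-2T}$-measurable.

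**(A4)** $T\ge C_0\tau_c\log(e\tau_c/\tau_r)$, where $C_0$ is fixed in Appendix B.

**Discussion of the Assumptions:** For one reversible chain, the best constants in (A2) are its inverse spectral gap and its maximal commute time (Aldous & Fill, 2002, Chapter 3). Taking $B>1$ allows the network to be disconnected at every instant. Assumption (A3) covers every sequence fixed in advance, as well as an adversary who observes the algorithm with delay $2T$.

The main example is the Metropolis chain on a connected graph $G_t$, with $\mu$ uniform and $P_t(i,j)=1/\max(\deg i,\deg j)$ on edges. We recall a standard estimate (see Nonaka et al., 2010). A node is adjacent to at most three nodes of a shortest path, so the degrees along that path sum to at most $3N$. Cauchy–Schwarz along a shortest path from a minimizer to a maximizer of $v$ gives

$$\operatorname{Var}_\mu(v)\le\operatorname{osc}(v)^2\le6N^2\mathcal E_t(v).\tag{5}$$

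**Cost of the LRW:** The entry $d_j^k$ is a local visit count divided by $\mu_j$, minus a clock common to all nodes. The token carries the time and the clock values. Each node stores two visit counts, its weight, and the epoch in which it last held the token. It recomputes its weight the first time it holds the token in an epoch. The LRW therefore needs no contacts beyond those of the base chain. Unlike the SRRW, it needs the normalized value $\mu_j$ and a valid $T$. In example (5), both are determined by $N$.

## 3 Finite-Time Analysis of LRW-Driven Algorithms

We first bound the sampling error, then transfer the bound to the optimization iterates, and finally prove lower bounds.

**Bounded Sampling Error:** The following theorem is proved in Appendices A and B.

**Theorem 3.1.** *Assume (A1)–(A4). Let $g$ be a deterministic vector-valued function with $\mu(g)=0$ and $\sigma^2=\mu(\|g\|^2)$. For every starting node, $n\ge1$ and $y\ge0$,*

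$$\mathbb E\|S_n(g)\|^2\le C\sigma^2\tau_r\min(n,T),\tag{6}$$

$$\mathbb P(\|\Delta_n\|_1>4T+y)\le e^{-cy/\tau_c}.\tag{7}$$

The corresponding bound for a Markov chain is $C\sigma^2\tau_rn$. For the LRW it stops growing at time $T$, which for $B=1$ can be taken to be the commute time up to a logarithm.

**Optimization Error:** We allow noisy local gradients:

$$\theta_n=\theta_{n-1}-\beta_n\big(\nabla F(\theta_{n-1},X_n)+\zeta_n\big).\tag{8}$$

Conditional on $(\mathcal F_{n-1},X_n)$, the noise $\zeta_n$ has mean zero and second moment at most $s^2$. The initial point $\theta_0$ is deterministic.

**Theorem 3.2.** *Assume (A1)–(A4), and let every $F(\cdot,i)$ be $L$-smooth and $m$-strongly convex. Let $\theta^*$ minimize $f$, and put $\kappa=L/m$ and $\sigma_*^2=\sum_i\mu_i\|\nabla F(\theta^*,i)\|^2$. With $\beta_n=6/(m(n+6\kappa))$, for all $n\ge1$,*

$$\mathbb E\|\theta_n-\theta^*\|^2\le C\left[\frac{\kappa^3\|\theta_0-\theta^*\|^2}{(n+\kappa)^3}+\frac{s^2}{m^2n}+\frac{\kappa\sigma_*^2}{m^2}\cdot\frac{\tau_r\min(n,T)}{n^2}\right].\tag{9}$$

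The proof is in Appendix C. The step size does not depend on the network. The network and the differences between agents enter only through the last term, which decays as $1/n^2$. Combining the theorem with (5) gives our main example.

**Corollary 3.3.** *Let $\mu$ be uniform, and let $P_t$ be the Metropolis chains of any sequence of connected graphs fixed in advance. Take $T=\lceil6C_0N^2\rceil$. For the losses and step sizes of Theorem 3.2, with $s=0$,*

$$\mathbb E\|\theta_n-\theta^*\|^2\le C\left[\frac{\kappa^3\|\theta_0-\theta^*\|^2}{(n+\kappa)^3}+\frac{\kappa\sigma_*^2}{m^2}\cdot\frac{N^4}{n^2}\right].$$

On changing regular expanders we have $t_{\rm rel}=O(1)$ and $t_{\rm com}=O(N)$, so we may take $T=O(N\log N)$. The last term of (9) is then $O(\kappa\sigma_*^2N\log N/(m^2n^2))$. Up to logarithms, this is the random reshuffling bound of Mishchenko et al. (2020).

The gain is not limited to convex problems. The next result is also proved in Appendix C.

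**Theorem 3.4.** *Assume (A1)–(A4), and let the LRW drive (2).*

*(a) Let $H=-\nabla F$, where every $F(\cdot,i)$ is $L$-smooth with gradient bounded by $G$. Suppose $f_0=f(\theta_0)-\inf f\in(0,\infty)$. With the constant step size $\beta=\min\{1/L,\,(f_0/(nL^2G^2T^2))^{1/3}\}$,*

$$\frac1n\sum_{t=0}^{n-1}\mathbb E\|\nabla f(\theta_t)\|^2\le C\left[\frac{Lf_0}{n}+\Big(\frac{LGf_0T}{n}\Big)^{2/3}\right].$$

*(b) Let every $H(\cdot,i)$ be locally Lipschitz, and let $\beta_n=(n+1)^{-b}$ with $b\in(1/2,1]$. Suppose that $h=\sum_i\mu_iH(\cdot,i)$ is $C^1$ near a root $\theta^*$, and that $\nabla h(\theta^*)+\mathbb 1_{\{b=1\}}I$ is Hurwitz. Then, almost surely on $\{\theta_n\to\theta^*\}$,*

$$\|\theta_n-\theta^*\|=O(\beta_n\log n).$$

In part (b), $\beta_n^{-1/2}(\theta_n-\theta^*)$ tends to zero. The SRRW approaches this behavior only as $\alpha\to\infty$, and on a fixed graph.

**Optimality:** We consider two classes of routing rules. Both may use randomness, unlimited memory, the entire past, and full knowledge of the losses.

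- In an *accept/decline rule*, a node is drawn from $P_t(X_{t-1},\cdot)$, and the rule decides whether the token moves there or stays.
- In a *one-probe rule*, the holder sees its current links, numbered by the network, but not their endpoints. It picks one link, learns the identity and state of the other endpoint, and then passes or keeps the token.

The LRW is an accept/decline rule. With Metropolis base chains it is also a one-probe rule.

Call deterministic step sizes *regular* if $0<\beta_t\le1$ and $\beta_{t+1}^{-1}-\beta_t^{-1}\le1$. This includes $(t+1)^{-b}$ for $0\le b\le1$, and the schedule of Theorem 3.2 for $m=L=1$.

**Theorem 3.5.** *Let $\mu$ be uniform, and run SGD with exact gradients and regular step sizes from $\theta_0=0$. In each case below, there are losses $F(\theta,i)=\frac12\|\theta-c_i\|^2$ with unit vectors $c_i$ for which the stated bound holds.*

*(a) Let $N\ge8$ be even. For every one-probe rule and every $n\ge N^2/2$, some sequence of connected graphs and link numberings, fixed in advance, gives*

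$$\mathbb E\|\theta_n-\theta^*\|^2\ge2^{-22}N^4/n^2.$$

*(b) Let $64\le t_{\rm rel}\le t_{\rm com}$. There is a chain satisfying (A1) and (A2) with $B=1$ such that, for every accept/decline rule and every $n\ge t_{\rm com}$,*

$$\mathbb E\|\theta_n-\theta^*\|^2\ge2^{-23}\,t_{\rm rel}t_{\rm com}/n^2.$$

The proof is in Appendix D. These losses have $m=L=1$ and $\sigma_*\le1$. Part (a) therefore matches Corollary 3.3 up to an absolute constant. Part (b) matches Theorem 3.2, with the smallest admissible $T$, up to the factor $\log(e\,t_{\rm com}/t_{\rm rel})$.

The next result, proved in Appendix E, shows what complete knowledge of the current graph can add.

**Proposition 3.6.** *Let $\mu$ be uniform, and let the network be any sequence of connected graphs fixed in advance. There is a rule that sees the whole current graph, but no future graph, and satisfies*

$$\sup_n\mathbb E\|S_n(g)\|^2\le C\sigma^2N^3\log^3(2N)$$

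*for every $g$ as in Theorem 3.1. For this rule, (9) holds with $N^3\log^3(2N)$ in place of $\tau_r\min(n,T)$. Conversely, on a fixed star with $8\mid N$, there is a nonzero centered $g$ for which every rule has $\sup_n\mathbb E\|S_n(g)\|^2\ge c\sigma^2N^3$.*

## 4 Instability of the SRRW on Time-Varying Networks

One might hope to obtain similar gains by running (3) with $P_n$ in place of $P$ at step $n$. The following theorem, proved in Appendix F, shows that this can destroy convergence.

**Theorem 4.1.** *Let $\mu$ be uniform and $F(\theta,i)=\frac12\|\theta-\delta_i\|^2$, so that $\theta^*=\mu$. Drive SGD by the SRRW from a positive probability vector $x_0$, with $\gamma_n=(n+1)^{-a}$, $\beta_n=(n+1)^{-b}$ and $a,b\in(1/2,1]$. Each case below concerns a periodic sequence of symmetric ergodic kernels for which $\theta_n\to\theta^*$ almost surely when $\alpha=0$.*

*(a) Let $N=2$, and let the base chain switch nodes with probabilities $0.5,\ 0.99,\ 0.01$ in turn. For every $\alpha\ge4$, almost surely, $x_n$ and $\theta_n$ converge to a common limit different from $\theta^*$.*

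*(b) For every sufficiently large multiple $N$ of $4$, there are three connected regular graphs whose Metropolis chains, used in turn, give $\mathbb P(x_n\to\mu)=0$ for every $\alpha\ge4$.*

*(c) For $N=24$, there is a periodic sequence of kernels with diagonal entries at least $1/2$ such that $\mathbb P(x_n\to\mu)=0$ for all sufficiently large $\alpha$.*

*In (b) and (c), $\mathbb P(\theta_n\to\theta^*)=0$ when $a=b$.*

The mechanism is easy to see in (a). In the first step, repellence favors the under-visited node. The second step almost forces the token to the other node, and the third keeps it there. Over a period, the feedback has the wrong sign. This failure occurs in all three step-size regimes of Hu et al. (2024). It does not contradict their theorems, which assume a fixed kernel.

## 5 Conclusion

Self-repellence applied to transition probabilities can be destabilized by a changing network. Applied to holding times as in (4), it reduces the MSE of strongly convex token SGD with exact gradients to order $1/n^2$. For connected graphs fixed in advance and regular step sizes, the optimal worst-case error among one-probe rules is of order $N^4/n^2$.

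We do not know whether the logarithm in (A4) is necessary, or what the optimal rate is for a token that sees all its neighbors but nothing further. Our lower bounds concern recursion (2). They do not apply to methods that store past gradients, such as the variance-reduced algorithm of Even (2023).

## A Estimates for Fixed Weights

Fix a deterministic sequence satisfying (A1) and (A2), and fix $w\in[1/2,3/2]^N$. Define $K_t$ by (4b) with these weights. Put $Z=\mu(w)$ and $\nu_i=\mu_iw_i/Z$, so that $\mu/3\le\nu\le3\mu$. For real functions, norms, inner products and adjoints in this appendix are those of $L^2(\nu)$.

For $i\ne j$ we have $\nu_iK_t(i,j)=\mu_iP_t(i,j)/(4Z)$. Hence $\nu K_t=\nu$, and

$$\mathcal D_t(v):=\langle v,(I-K_t)v\rangle=\frac{\mathcal E_t(v)}{4Z}\ge\frac{\mathcal E_t(v)}6.$$

Set $\varepsilon_c=B/(6\tau_c)$ and $\varepsilon_r=B/(18\tau_r)$. A *window product* is a product of $B$ consecutive kernels $K_t$.

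**Lemma A.1.** *If $Q$ is a window product or its adjoint, then*

$$\|v\|^2-\|Qv\|^2\ge\max\{\varepsilon_c\operatorname{osc}(v)^2,\ \varepsilon_r\operatorname{Var}_\nu(v)\}.$$

*Proof.* Since $1/(4w_i)\le1/2$, we can write $K_t=(I+R)/2$, where $R$ is stochastic and preserves $\nu$. Thus $\mathcal D_t(v)\le\|v\|^2$ and

$$\|(I-K_t)v\|^2=\tfrac14\|v-Rv\|^2\le\tfrac12\langle v,v-Rv\rangle=\mathcal D_t(v).$$

This gives the inequality of Mihail (1989),

$$\|v\|^2-\|K_tv\|^2=2\mathcal D_t(v)-\|(I-K_t)v\|^2\ge\mathcal D_t(v).$$

The adjoint of $K_t$ has the same Dirichlet form and satisfies the same inequalities.

Number the factors of $Q$ in the order in which they act. Let $v_0=v,v_1,\dots,v_B=Qv$ be the successive images, and put $a_l=\mathcal D_l(v_{l-1})^{1/2}$. Then $J:=\|v\|^2-\|Qv\|^2\ge\sum_la_l^2$. Since $\mathcal D_l^{1/2}$ is a seminorm bounded by $\|\cdot\|$,

$$\mathcal D_l(v)^{1/2}\le a_l+\|v-v_{l-1}\|\le a_1+\dots+a_l\le\sqrt{BJ}.$$

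Hence $\bar{\mathcal E}(v)\le6BJ$. Now apply (A2) and $\operatorname{Var}_\nu\le3\operatorname{Var}_\mu$. ∎

Part (a) of the next lemma follows the mixing argument of Sauerwald & Zanetti (2019) and Shimizu & Shiraga (2021). Part (c) uses exponentially weighted transition operators, as in Lezaud (1998). It requires only an $L^1$ bound on the test function.

**Lemma A.2.** *Let $\{Y_t\}$ be the Markov chain with kernels $K_t$, and let $T\ge B$.*

*(a) From any starting node and time, its law after $50\tau_c$ or more steps is at most $2\nu$.*

*(b) If $Y_0\sim\nu$ and $g$ is vector-valued with $\nu(g)=0$, then*

$$\mathbb E\Big\|\sum_{t=1}^lg(Y_t)\Big\|^2\le72\,l\,\tau_r\,\nu(\|g\|^2).$$

*(c) If $Y_0\sim\nu$, $\nu(\phi)=0$, $\nu(|\phi|)\le1$, $l\le T$ and $|\lambda|\le1/(48\tau_c)$, then*

$$\mathbb E\exp\Big(\lambda\sum_{t=1}^l\phi(Y_t)\Big)\le\exp(96\lambda^2\tau_cT).$$

*Proof.* (a) Window products and their adjoints preserve the conditions $\nu(v)=0$ and $\nu(|v|)\le2$. These conditions imply $\|v\|^2\le2\operatorname{osc}(v)$. By Lemma A.1,

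$$\|Qv\|^2\le\|v\|^2-\tfrac{\varepsilon_c}4\|v\|^4.$$

Unless $Qv=0$, each window therefore increases $\|v\|^{-2}$ by at least $\varepsilon_c/4$. After $r=\lceil4/\varepsilon_c\rceil$ windows the norm is at most $1$.

Let $U$ be the product over $r$ windows and $V$ the product over the next $r$. With $v^{(i)}=\delta_i/\nu_i-1$,

$$\frac{(UV)(i,j)}{\nu_j}-1=\langle U^*v^{(i)},Vv^{(j)}\rangle\le1.$$

Since $2rB\le50\tau_c$ and $\nu$ is stationary, (a) follows.

(b) By Lemma A.1, applied to each coordinate,

$$|\mathbb E\langle g(Y_t),g(Y_{t+u})\rangle|\le(1-\varepsilon_r)^{\lfloor u/B\rfloor/2}\,\nu(\|g\|^2).$$

The coefficients sum over $u\ge0$ to at most $2B/\varepsilon_r=36\tau_r$. Expanding the square proves (b).

(c) Write $\varepsilon=\varepsilon_c$. We first show that every window product satisfies

$$\|e^{\eta\phi}Q\|\le\exp(8\eta^2/\varepsilon)\qquad\text{for }|\eta|\le\varepsilon/8.\tag{10}$$

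Lemma A.1 with $v=\delta_j$ gives $\nu_j\ge\varepsilon$. Hence $|\phi|\le1/\varepsilon$, and $e^{2\eta\phi}\le1+2\eta\phi+4\eta^2\phi^2$.

Given $v$, put $u=Qv$, $\bar v=\nu(v)=\nu(u)$ and $o=\operatorname{osc}(v)$. Then $|u-\bar v|\le o$. Since $\nu(\phi)=0$,

$$|\nu(\phi u^2)|=|\nu(\phi(u^2-\bar v^2))|\le2|\bar v|o+o^2,\qquad\nu(\phi^2u^2)\le\frac{2(\bar v^2+o^2)}\varepsilon.$$

Together with Lemma A.1, these bounds give

$$\begin{aligned}\|e^{\eta\phi}u\|^2&\le\|v\|^2-\varepsilon o^2+2|\eta|(2|\bar v|o+o^2)+8\eta^2(\bar v^2+o^2)/\varepsilon\\&\le\|v\|^2-\varepsilon o^2/2+4|\eta\bar v|o+8\eta^2\bar v^2/\varepsilon\\&\le\|v\|^2+16\eta^2\bar v^2/\varepsilon.\end{aligned}$$

Since $\bar v^2\le\|v\|^2$, this proves (10).

Split the times $1,\dots,l$ into $B$ residue classes modulo $B$. A class has $r\le2T/B$ elements. The exponential moment of its sum, with parameter $\eta$, equals

$$\langle1,\ e^{\eta\phi}Q_1\cdots e^{\eta\phi}Q_r1\rangle.$$

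Here $Q_1,\dots,Q_{r-1}$ are the intervening window products. The last factor $Q_r$ may be any window product, because $Q_r1=1$. By (10), this moment is at most $\exp(8r\eta^2/\varepsilon)$. Hölder's inequality over the classes, with $\eta=B\lambda$, proves (c). ∎

## B Proof of Theorem 3.1

Put $\lambda=1/(230400\,\tau_c)$ and $C_0=103\cdot230400$. Assumption (A4) gives

$$T\ge50\tau_c,\qquad e^{\lambda T/24}\ge72,\qquad e^{-\lambda T/2}\le\tau_r/\tau_c.\tag{11}$$

Let $Z_k$ and $\nu^k$ be the quantities of Appendix A for the weights $w^k$.

**Step 1: Conditioning.** For $k\ge1$, let $\mathcal G_k=\mathcal F_{(k-2)T}$. The weights $w^{k-1}$ and $w^k$ are $\mathcal G_k$-measurable. By (A3), so is every $P_t$ with $t\le kT$. Conditional on $\mathcal G_k$, the walk in epochs $k-1$ and $k$ is therefore a Markov chain with known kernels.

Lemma A.2(a), applied to epoch $k-1$, shows that the conditional law of $X_{(k-1)T}$ is at most $2\nu^{k-1}\le18\nu^k$. Parts (b) and (c) of that lemma thus apply to epoch $k$, conditional on $\mathcal G_k$, with an extra factor $18$.

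**Step 2: The ledger recursion.** Let $d^{k,l}_j$ be the right side of (4c) when only the first $l\le T$ terms of the sum are kept. The summand is $\phi_j(X_t)$, where $\phi_j=\delta_j/\mu_j-1/w^k$. We have

$$\nu^k(\phi_j)=\frac{w_j^k-1}{Z_k}=-\frac{[d_j^{k-2}]_T}{2TZ_k},\qquad\nu^k(|\phi_j|)\le\frac{w_j^k+1}{Z_k}\le5.$$

Put $\rho_k=1/(2Z_k)\in[1/3,1]$, which does not depend on $j$. Then

$$d_j^{k,l}=d_j^{k-2}-\frac lT\rho_k[d_j^{k-2}]_T+\xi_j^{k,l},\tag{12}$$

where $\xi_j^{k,l}$ is the sum of the centered terms $\phi_j(X_t)-\nu^k(\phi_j)$.

Apply Lemma A.2(c) to $(\phi_j-\nu^k(\phi_j))/10$ with parameters $\pm10\lambda$. By Step 1 and (11),

$$\mathbb E\big[e^{\lambda|\xi_j^{k,l}|}\mid\mathcal G_k\big]\le36\,e^{9600\lambda^2\tau_cT}=36\,e^{\lambda T/24}\le\tfrac12e^{\lambda T/12}.\tag{13}$$

**Step 3: Stability of each entry.** We use an exponential drift argument in the manner of Hajek (1982). For $\rho\in[1/3,1]$, considering the cases $|y|\le T/2$ and $|y|>T/2$ gives

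$$|y-\rho[y]_T|\le\max\{T/3,\ |y|-T/6\}.$$

Let $V_k=\mathbb Ee^{\lambda|d_j^k|}$. From (12) with $l=T$, and from (13),

$$V_k\le\tfrac12e^{\lambda T/12}\big(e^{\lambda T/3}+e^{-\lambda T/6}V_{k-2}\big)\le\tfrac12e^{\lambda T/2}+\tfrac12V_{k-2}.$$

By induction, $V_k\le e^{\lambda T/2}$ for all $k$. Using $y_+^2\le2\lambda^{-2}e^{\lambda y}$ and (11), we obtain

$$\mathbb E\big(d_j^k-[d_j^k]_T\big)^2\le2\lambda^{-2}e^{-\lambda T/2}\le C\tau_r\tau_c.\tag{14}$$

Since $|d_j^{k,l}|\le|d_j^{k-2}|+|\xi_j^{k,l}|$, we also have $\mathbb Ee^{\lambda|d_j^{k,l}|}\le e^{\lambda T}$.

Write $n=(k-1)T+l$ with $1\le l\le T$, and put $u=d^{k-1}+d^{k,l}$. The clock term in (4c) is the same for all $j$, so $\Delta_n(j)=\mu_j(u_j-\mu(u))$. Therefore

$$\|\Delta_n\|_1\le2\sum_j\mu_j\big(|d_j^{k-1}|+|d_j^{k,l}|\big).$$

Jensen's inequality gives $\mathbb Ee^{\lambda\|\Delta_n\|_1/4}\le e^{\lambda T}$. Markov's inequality proves (7).

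**Step 4: Linear statistics.** Define $W_{k,l}=\sum_j\mu_jd_j^{k,l}g(j)$ and $W_k=W_{k,T}$, with $W_{-1}=W_0=0$. The clock cancels because $\mu(g)=0$, so

$$S_n(g)=W_{k-1}+W_{k,l}.$$

Put $\rho=l\rho_k/T$. Since this gain is common to all nodes, (12) gives

$$W_{k,l}=(1-\rho)W_{k-2}+\rho\sum_j\mu_j\big(d_j^{k-2}-[d_j^{k-2}]_T\big)g(j)+\sum_{t=(k-1)T+1}^{(k-1)T+l}\big(g(X_t)-\nu^k(g)\big).$$

By Cauchy–Schwarz and (14), the second term has second moment at most $C\sigma^2\tau_r\tau_c$. By Lemma A.2(b) and Step 1, the third has second moment at most $C\sigma^2\tau_rl$.

For $l=T$ we have $0\le1-\rho\le2/3$, and hence

$$\|W_k\|_{L^2}\le\tfrac23\|W_{k-2}\|_{L^2}+C\sigma\sqrt{\tau_rT}.$$

Thus every $W_k$, and then every $W_{k,l}$, has $L^2$ norm at most $C\sigma\sqrt{\tau_rT}$. This proves (6) for $n\ge T$. For $n<T$ only the third term is present, and (6) follows with $l=n$. ∎

## C Proofs of Theorems 3.2 and 3.4

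### C.1 Strongly Convex Losses

We adapt the reference-trajectory argument of Mishchenko et al. (2020) and Even (2023) to decreasing steps. Let $g=\nabla F(\theta^*,\cdot)$, write $S_t=S_t(g)$, and define

$$e_t=\theta_t-\theta^*+\beta_tS_t.$$

Fix $t\ge1$. Put $k=t+6\kappa\ge7$ and $\beta=\beta_t\le1/L$. Define

$$y=\theta^*-\beta S_{t-1},\qquad u=\theta_{t-1}-y,\qquad\Gamma=\nabla F(\theta_{t-1},X_t)-\nabla F(\theta^*,X_t).$$

Then

$$e_t=u-\beta\Gamma-\beta\zeta_t,\qquad u=e_{t-1}-\frac{\beta}{k-1}S_{t-1}.$$

Let $\mathcal B(p,q)=F(p,X_t)-F(q,X_t)-\langle\nabla F(q,X_t),p-q\rangle$ be the Bregman divergence. Strong convexity and smoothness give

$$\begin{aligned}\langle\Gamma,u\rangle&=\mathcal B(y,\theta_{t-1})+\mathcal B(\theta_{t-1},\theta^*)-\mathcal B(y,\theta^*)\\&\ge\frac m2\|u\|^2+\frac1{2L}\|\Gamma\|^2-\frac{L\beta^2}2\|S_{t-1}\|^2.\end{aligned}$$

Since $m\beta=6/k$ and $\beta\le1/L$, it follows that

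$$\|u-\beta\Gamma\|^2\le(1-6/k)\|u\|^2+L\beta^3\|S_{t-1}\|^2.$$

Young's inequality, together with $(1+k/3)/(k-1)^2\le6/k\le L\beta$, gives

$$\|u\|^2\le(1+3/k)\|e_{t-1}\|^2+L\beta^3\|S_{t-1}\|^2.$$

Let $R^2=\max_{t\le n}\mathbb E\|S_t\|^2$. The cross term with $\zeta_t$ has mean zero, so for $t\le n$,

$$\mathbb E\|e_t\|^2\le(1-3/k)\,\mathbb E\|e_{t-1}\|^2+2L\beta_t^3R^2+\beta_t^2s^2.$$

Multiply by $k(k-1)(k-2)$, which lies between $k^3/2$ and $k^3$. The recursion telescopes and yields

$$\tfrac12(n+6\kappa)^3\,\mathbb E\|e_n\|^2\le(6\kappa)^3\|e_0\|^2+\frac{432\,n\kappa R^2}{m^2}+\frac{36\,n(n+6\kappa)s^2}{m^2}.$$

Finally, $\mathbb E\|\theta_n-\theta^*\|^2\le2\mathbb E\|e_n\|^2+2\beta_n^2R^2$. Inserting (6) proves (9). The argument uses the walk only through $R$. ∎

### C.2 Nonconvex Losses and General SA

That small sampling discrepancy accelerates SGD is a known principle (see Lu et al., 2022). We apply it through the change of variables

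$$z_t=\theta_t-\beta_t\sum_j\Delta_t(j)H(\theta_t,j).$$

Since $\delta_{X_t}=\mu+\Delta_t-\Delta_{t-1}$,

$$\begin{aligned}z_t-z_{t-1}={}&\beta_th(\theta_{t-1})+\beta_t\sum_j\Delta_t(j)\big(H(\theta_{t-1},j)-H(\theta_t,j)\big)\\&+(\beta_{t-1}-\beta_t)\sum_j\Delta_{t-1}(j)H(\theta_{t-1},j).\end{aligned}$$

Suppose that all $H(\cdot,j)$ are $L$-Lipschitz and bounded by $G$ on a set containing the points involved. Then $z_t=z_{t-1}+\beta_t(h(z_{t-1})+r_t)$, where

$$\|r_t\|\le LG\big(\beta_{t-1}\|\Delta_{t-1}\|_1+\beta_t\|\Delta_t\|_1\big)+G\Big(\frac{\beta_{t-1}}{\beta_t}-1\Big)\|\Delta_{t-1}\|_1.\tag{15}$$

*Part (a).* By (7), $\mathbb E\|\Delta_t\|_1^2\le CT^2$. Hence both $\mathbb E\|r_t\|^2$ and $L^2\mathbb E\|z_t-\theta_t\|^2$ are at most $C(\beta LGT)^2$. Smoothness and $\beta\le1/L$ give

$$f(z_t)\le f(z_{t-1})-\tfrac\beta2\|\nabla f(z_{t-1})\|^2+\tfrac\beta2\|r_t\|^2.$$

Summing over $t$ and using $z_0=\theta_0$, we get

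$$\frac1n\sum_{t<n}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{4f_0}{\beta n}+C(\beta LGT)^2.$$

The stated choice of $\beta$ proves (a).

*Part (b).* By (7) and Borel–Cantelli, $\|\Delta_t\|_1=O(\log t)$ almost surely. On $\{\theta_t\to\theta^*\}$, both $z_t-\theta_t$ and, by (15), $r_t$ are $O(\beta_t\log t)$.

The Hurwitz condition provides an inner-product norm $|\cdot|$ and a constant $\varrho>\mathbb 1_{\{b=1\}}$ such that $|y+\beta h(\theta^*+y)|\le(1-\varrho\beta)|y|$ for all small $y$ and $\beta$. For large $t$, therefore,

$$|z_t-\theta^*|\le(1-\varrho\beta_t)|z_{t-1}-\theta^*|+O(\beta_t^2\log t).$$

We have $\beta_{t-1}/\beta_t\le1+1/t$, and $1/(t\beta_t)\to\mathbb 1_{\{b=1\}}<\varrho$. Induction shows that $|z_t-\theta^*|/(\beta_t\log t)$ is bounded. ∎

## D Proof of Theorem 3.5

To finish with the correct weight on a group of nodes, the token must get a chance to leave the group when that weight is nearly correct. The next lemma counts these chances.

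**Lemma D.1.** *Partition the nodes into $k\ge2$ groups of equal size. Let $c_i\in\mathbb R^k$ be the basis vector indexed by the group of $i$. Suppose that the token can change groups at step $t$ only on an event $A_t$ with $\mathbb P(A_t\mid\mathcal F_{t-1})\le p$, where $0<p\le1/16$. For SGD as in Theorem 3.5 and $n\ge k/p$,*

$$\mathbb E\|\theta_n-\theta^*\|^2\ge2^{-19}\frac{k}{p^2n^2}.$$

*Proof.* We have $\theta^*=(1/k,\dots,1/k)$ and

$$\theta_n=\sum_{t=1}^n\omega_tc_{X_t},\qquad\omega_t=\beta_t\prod_{u=t+1}^n(1-\beta_u).$$

The weights sum to at most $1$, and regularity makes them nondecreasing. Call $t$ *heavy* if $\omega_t\ge1/(8n)$. The other times form an initial segment of total weight less than $1/8$.

Let $W_a(t)$ be the weight accumulated in group $a$ up to time $t$. Put $\varepsilon=1/(256pn)\le1/(2k)$, and call $a$ *accurate* if $|W_a(n)-1/k|\le\varepsilon$.

Call $t<n$ *critical* if it is heavy and the group $a$ containing $X_t$ satisfies $|W_a(t)-1/k|\le\varepsilon$. This event is $\mathcal F_t$-measurable. A heavy visit increases $W_a$ by at least $1/(8n)$, so each group has at most $16\varepsilon n+1$ critical times. Let $M$ count the critical times $t$ for which $A_{t+1}$ occurs. Then

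$$\mathbb EM\le pk(16\varepsilon n+1)\le k/8.$$

Suppose that at least $3k/4$ groups are accurate. Each has weight at least $1/(2k)$, so fewer than $k/4$ of them have no heavy visit. After discarding the group of $X_n$, at least $\lfloor k/2\rfloor\ge k/4$ accurate groups remain whose last visit is heavy and occurs before time $n$. Each of these last visits is counted by $M$.

By Markov's inequality, this happens with probability at most $1/2$. Otherwise, more than $k/4$ coordinates of $\theta_n$ have error greater than $\varepsilon$. The MSE is therefore at least $k\varepsilon^2/8$. ∎

*Proof of Theorem 3.5(a).* Split the nodes into two cliques of size $N/2$. Independently at each step, join a uniformly random node of one clique to a uniformly random node of the other. Number the links at every node uniformly at random.

The holder is an endpoint of the bridge with probability $2/N$. In that case it has $N/2$ links and probes the bridge with probability $2/N$. Lemma D.1 applies with $k=2$ and $p=4/N^2$. It gives the stated bound on average over the graph sequence. Since the sequence is independent of the rule's randomness, some fixed sequence gives the bound.

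*Proof of Theorem 3.5(b).* Put $\tau=t_{\rm rel}/4\ge16$ and $N=\lfloor t_{\rm com}/(2\tau)\rfloor\ge2$. Use the kernel

$$P=(1-1/\tau)I+\mathbf 1\mathbf 1^\top/(N\tau).$$

Its Dirichlet form is $\operatorname{Var}_\mu/\tau$. Since $\operatorname{osc}(v)^2\le2N\operatorname{Var}_\mu(v)$, assumption (A2) holds. Apply Lemma D.1 with singleton groups and $p=1/\tau$. The claim follows from $N\tau\le t_{\rm com}$ and $N\tau^2\ge t_{\rm rel}t_{\rm com}/16$. ∎

## E Proof of Proposition 3.6

**Exact mixing in $2N-1$ steps.** Let $\nu$ be a distribution with $1/(2N)\le\nu_j\le3/(2N)$. Suppose that the token's law satisfies $p\le\nu/r$, where $r>0$ and $r'=r+1/(2N)\le1$. We claim that one move on any connected graph, with staying allowed, can produce a law at most $\nu/r'$.

By the supply–demand theorem (Gale, 1957), such a move exists if and only if $p(A)\le\nu(\bar A)/r'$ for every node set $A$, where $\bar A$ consists of $A$ and its neighbors. This is clear when $A$ is empty or $A=\mathcal N$. Otherwise $\bar A\ne A$ by connectivity, and

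$$p(A)\le\min\Big\{1,\frac{\nu(A)}r\Big\}\le\frac{\nu(A)+1/(2N)}{r+1/(2N)}\le\frac{\nu(\bar A)}{r'}.$$

The move can be computed from $p$ and the current graph. Starting from a point mass, with $r=1/(2N)$, the law after $t$ steps is at most $2N\nu/(t+1)$. After $2N-1$ steps it equals $\nu$. The expected number of visits to any node during this *trip* is at most $3\Lambda$, where $\Lambda=\log(2N)$.

**The rule.** Put $\ell=\lceil12N\Lambda\rceil$, $U=512\ell\Lambda$ and $\rho=\ell/(8NU)=1/(4096N\Lambda)$. Block $k$ consists of a trip from the current node to a law $\nu^k$, followed by $\ell$ steps at the endpoint. Its length is fixed and at most $2\ell$.

Let $b^k_j$ be the expected number of visits to $j$ during the trip, given the past at the start of the block. The rule can compute it when the trip ends. Starting from $d^0=b^0=0$, and writing a bar for the average over nodes, set

$$y_j=\frac{[d_j^{k-1}]_U}{8U},\qquad\nu_j^k=\frac{1-y_j+\bar y}N-\frac{b_j^{k-1}-\bar b^{k-1}}\ell.$$

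This is a probability vector with entries in $[1/(2N),3/(2N)]$. Let $V_j^k$ count the visits to $j$ in block $k$, and define

$$\xi_j^k=V_j^k-b_j^k-\ell\nu_j^k,\qquad d_j^k=d_j^{k-1}-\rho[d_j^{k-1}]_U+\xi_j^k.$$

The $\xi^k$ are martingale differences. By telescoping, $\sum_{u\le k}V_j^u-d_j^k-b_j^k$ does not depend on $j$.

**The upper bound.** We have $V_j^k\le2\ell$, with conditional mean at most $2\ell/N$. Its conditional variance is thus at most $4\ell^2/N$. For $\lambda=1/(128\ell)$, the conditional mean of $e^{\pm\lambda\xi_j^k}$ is therefore at most $e^{1/(4096N)}$.

For every real $z$, we have $z-\rho[z]_U\le\max\{U/2,\ z-\ell/(16N)\}$. For either sign, this gives

$$\mathbb Ee^{\pm\lambda d_j^k}\le2e^{\lambda U/2}+e^{-1/(4096N)}\,\mathbb Ee^{\pm\lambda d_j^{k-1}}.$$

These moments are thus at most $CNe^{\lambda U/2}$. As in (14), and since $\lambda U=4\Lambda$,

$$\mathbb E\big(d_j^k-[d_j^k]_U\big)^2\le C\ell^2/N.$$

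The statistic $W_k=\sum_jd_j^kg(j)$ satisfies

$$W_k=(1-\rho)W_{k-1}+\rho\sum_j\big(d_j^{k-1}-[d_j^{k-1}]_U\big)g(j)+\sum_j\xi_j^kg(j).$$

By Cauchy–Schwarz, the first sum has second moment at most $CN\ell^2\sigma^2$. The second sum is a martingale difference with second moment at most $2\ell\sum_j\mathbb EV_j^k\|g(j)\|^2\le4\ell^2\sigma^2$. Solving the recursion gives

$$\mathbb E\|W_k\|^2\le C\ell^2\sigma^2(N+1/\rho)\le C\sigma^2N^3\Lambda^3.$$

Now $S_n(g)$ equals $W_k+\sum_jb_j^kg(j)$ for the last completed block $k$, plus the contribution of an incomplete block. Each of the last two terms has second moment at most $C\ell^2\sigma^2$. This proves the sampling bound, and Appendix C.1 gives the bound for SGD.

**The star.** Let $\tilde g(j)=\delta_j$ at a leaf, let $\tilde g(j)=\sqrt N\delta_j$ at the center, and put $g=\tilde g-\mu(\tilde g)$. Then $\sigma^2\le2$ and $S_n(g)=\sum_j\Delta_n(j)\tilde g(j)$. Take $n=N^2/8$.

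If the center has been visited at least $N/4$ times, then $\|S_n(g)\|^2\ge N^3/64$. Otherwise at most $N/4$ leaves have been visited. At least $N/2$ leaves are then unvisited, and $\|S_n(g)\|^2\ge N^3/128$. ∎

## F Proof of Theorem 4.1

### F.1 An Instability Criterion

We use the following special case of Brandière & Duflo (1996, Théorème 1). Consider an adapted recursion

$$z_{k+1}=z_k+\eta_k\big(\Phi(z_k)+\epsilon_{k+1}+r_{k+1}\big),$$

where $\eta_k>0$ is deterministic, $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. Let $\Phi$ be $C^2$ near a root $z^*$ at which its Jacobian has an eigenvalue with positive real part. Let $\Pi$ be the spectral projection onto all such eigenvalues. Suppose that the $\epsilon_k$ are martingale differences and that, almost surely on $\{z_k\to z^*\}$,

$$\sum_k\|r_k\|^2<\infty,\quad\limsup_k\mathbb E[\|\epsilon_{k+1}\|^2\mid\text{past}]<\infty,\quad\liminf_k\mathbb E[\|\Pi\epsilon_{k+1}\|\mid\text{past}]>0.$$

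Then $\mathbb P(z_k\to z^*)=0$.

**Averaging over a period.** Let the symmetric kernels have period $q$, with $P_1\cdots P_q$ irreducible and aperiodic. We use the Poisson equation method (Benveniste et al., 1990).

Freeze a positive vector $x$ in (3), and let $R[x]$ be the resulting transition matrix over one period. Let $\varphi(x,i)$ be the expected empirical measure of one period started at $i$, and let $\pi[x]$ be its stationary mean. Let $u(x,\cdot)$ be the centered solution of $u-R[x]u=\varphi-\pi[x]$. All these functions are real analytic in $x$.

Define

$$y_k=x_{qk},\qquad\eta_k=q\gamma_{qk},\qquad u_k=u(y_k,X_{qk}),\qquad A_{k+1}=\frac1q\sum_{r=1}^q\delta_{X_{qk+r}}.$$

Let $\epsilon_{k+1}$ be $A_{k+1}+u(y_k,X_{q(k+1)})$ minus its conditional mean at time $qk$. During a period, $x$ changes by $O(\eta_k)$. While $y_k$ stays in a compact set of positive vectors, $\epsilon_{k+1}$ is therefore bounded and

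$$A_{k+1}=\pi[y_k]+\epsilon_{k+1}+u_k-u_{k+1}+O(\eta_k).\tag{16}$$

Also, $y_{k+1}=y_k+\eta_k(A_{k+1}-y_k)+O(\eta_k^2)$.

On $\{x_n\to\mu\}$, the sequence $z_k=y_k+\eta_ku_k$ thus converges to $\mu$. It satisfies the recursion above in the hyperplane $\sum_jz_j=1$, with $\Phi(z)=\pi[z]-z$ near $\mu$ and $r_k=O(\eta_k)$. When $y_k$ is outside a small fixed neighborhood of $\mu$, we set $z_k=y_k$ instead. With this convention, $\{z_k\to\mu\}=\{x_n\to\mu\}$.

**The Jacobian.** Reweighting a symmetric kernel $P$ by $w$ maps a density $p$ to $w\cdot P(p/Pw)$, with products and quotients taken entrywise. Linearize at $w=p=1$. A mean-zero perturbation $v$ of $w$ produces density perturbations satisfying

$$\psi_t=P_t\psi_{t-1}+(I-P_t^2)v.\tag{17}$$

Let $Mv$ be the average over a period of the unique periodic mean-zero solution. Since $w=(x/\mu)^{-\alpha}$, the Jacobian of $\Phi$ at $\mu$ is $-\alpha M-I$.

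It follows that $\mathbb P(x_n\to\mu)=0$ under the following two conditions.

1. $M$ has an eigenvalue with real part below $-1/\alpha$.
2. From every node, there are two possible paths over one period that have the same endpoint and different values of $\Pi(A_{k+1}-\mu)$.

Indeed, near $\mu$ the probabilities of these paths are bounded below, which gives the required lower bound on $\mathbb E[\|\Pi\epsilon_{k+1}\|\mid\text{past}]$.

If all kernels are positive and $q\ge2$, condition 2 follows from condition 1. The first step can then be changed freely, and the differences $\delta_j-\delta_l$ span the mean-zero space.

### F.2 The Examples

Suppose that $v$ is a common mean-zero eigenvector of the kernels, with eigenvalues $\lambda_t$. Then (17) reduces to

$$\psi_t=\lambda_t\psi_{t-1}+1-\lambda_t^2.\tag{18}$$

The average of the periodic solution is an eigenvalue of $M$. By symmetry, $v$ is both a left and a right eigenvector for it.

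*Part (a).* The eigenvalues are $0,\ -0.98,\ 0.98$. The periodic solution of (18) is $1,\ -0.9404,\ -0.881992$, whose average is below $-1/4$. Hence $\mathbb P(x_n\to\mu)=0$ for $\alpha\ge4$.

It remains to prove convergence. Identify $x$ with its first coordinate. The probability of moving from $i$ to node $1$ is

$$\frac{P_t(i,1)(1-x)^\alpha}{P_t(i,1)(1-x)^\alpha+P_t(i,2)x^\alpha}.$$

This function is Lipschitz on $[0,1]$, and its values for $i=1$ and $i=2$ differ by less than $1$, uniformly in $x$. Thus $\pi$ and $u$ are Lipschitz on $[0,1]$, and (16) holds along the whole trajectory.

Take $c_k=\eta_k$ or $c_k=q\beta_{qk}$. By (16), martingale convergence and summation by parts, $\sum_kc_k(A_{k+1}-\pi[y_k])$ converges almost surely. Therefore

$$\begin{aligned}y_{k+1}&=y_k+\eta_k(\pi[y_k]-y_k)+e_k,\\\theta_{q(k+1)}&=\theta_{qk}+q\beta_{qk}(\pi[y_k]-\theta_{qk})+e_k',\end{aligned}\tag{19}$$

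where $\sum e_k$ and $\sum e_k'$ converge almost surely.

The scalar drift $\pi[x]-x$ is continuous on $[0,1]$, analytic inside, and nonzero at both endpoints. It therefore has finitely many zeros. By (19), $y_k$ can cross a closed interval free of zeros against the drift only finitely often. Its steps tend to zero, so it converges. Since $\sum\eta_k=\infty$, its limit $x_\infty$ satisfies $\pi[x_\infty]=x_\infty$. The second recursion in (19) gives $\theta_n\to x_\infty$, and we have shown that $x_\infty\ne\mu$ almost surely.

*Part (b).* Split the nodes into two halves, and let $v=\pm1$ indicate the half. Use the following graphs in turn.

1. The complete graph.
2. The complete bipartite graph between the halves, together with a perfect matching inside each half.
3. A clique on each half, together with a perfect matching between the halves.

All three are connected, regular and non-bipartite. The vector $v$ is an eigenvector of their Metropolis kernels, with eigenvalues

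$$-\frac1{N-1},\qquad-\frac{N-2}{N+2},\qquad1-\frac4N.$$

As $N\to\infty$, the periodic solution of (18) tends to $(1,-1,-1)$. Its average is below $-1/4$ for large $N$, which gives condition 1.

For condition 2, start at $i$ and choose $j,l\ne i$ in opposite halves. Let $j'$ be the partner of $j$ in the matching of the second graph. The paths $i\to j\to j'$ and $i\to l\to j'$ can be completed by the same third step. Their empirical measures have different inner products with the left eigenvector $v$, so their projections under $\Pi$ differ.

*Part (c).* Arrange $24$ nodes on a path. From left to right, let $v$ have six entries $-1$, then six pairs $(+1,-1)$, and then six entries $+1$. Give switching probability $1/4$ to the six edges inside the pairs, and $1/2$ to every other edge. Alternate between the kernel that uses only odd edges and the kernel that uses only even edges. Both are symmetric and lazy, and their product is irreducible and aperiodic.

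A function $\psi$ is fixed by both maps in (17) exactly when, on every edge with switching probability $p$, its increment is $2-2p$ times that of $v$. Hence $Mv=v+\chi$ up to a constant, where $\chi$ drops by $1$ across each of the six special edges and is otherwise constant. It follows that

$$v^\top Mv=24-36+6=-6<0.$$

By continuity, this quantity stays negative after mixing each kernel with a small multiple of $(I+\mathbf 1\mathbf 1^\top/24)/2$. The kernels are now positive and still lazy.

Average the conjugates of $M$ over all permutations of the nodes that preserve $v$, and call the result $\bar M$. The vector $\bar Mv$ has mean zero and is invariant under these permutations. It is therefore a multiple of $v$, with the negative eigenvalue $v^\top Mv/24$.

Form a new period by running each permuted pair of kernels $r$ times. Every kernel is a strict contraction on mean-zero functions, so the transient in (17) after each change of pair has a sum bounded independently of $r$. The response matrix of the new sequence therefore tends to $\bar M$ as $r\to\infty$. For large $r$ it has an eigenvalue with negative real part, and the criterion applies for all sufficiently large $\alpha$.

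Finally, if $a=b$, then $\theta_n-x_n=(\theta_0-x_0)\prod_{t\le n}(1-\gamma_t)\to0$. This proves the last claim of the theorem. If $\alpha=0$, then $\pi\equiv\mu$ and $u$ does not depend on $x$. In that case (19) holds in all three examples and gives $\theta_n\to\theta^*$. ∎
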